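\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\codim}{codim}

\begin{document}
\title{On Confusability Graphs and Binary Additive Noise:\\ Subspace Criteria for Edge Bounds and Hypercontractivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jakhar, Kurri, Chillara, and Prabhakaran (2026) bound the number of edges in a graph on binary strings whose adjacency is prescribed by a family of difference patterns. We ask whether linear codes govern this problem. For every nonempty family on at least two coordinates, we show that the best power saving valid for all vertex sets has the same exponent, up to an absolute constant factor, as the best power saving valid for linear codes. We deduce this from a criterion for arbitrary additive noise on $\F^n$: the noise is hypercontractive if and only if it gives every affine subspace a probability that is polynomially small in the density of the subspace. The two exponents again agree up to an absolute constant factor, with no dependence on $n$. As a consequence, we characterize the $L^p$-improving probability measures on the Cantor group. The proof uses the entropic polynomial Freiman--Ruzsa theorem, and the constant it gives is very small.
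\end{abstract}

\section{Introduction}
Entropy is a standard route to isoperimetric estimates on the binary hypercube. Han's inequality shows that a set $V$ spans at most $\frac12|V|\log|V|$ edges~\cite[Chapter~4]{BLM13}, and Sason~\cite{Sason22} extended this argument to strings at bounded Hamming distance. Jakhar \emph{et al.}~\cite[Section~V]{JKCP26} allow an arbitrary family $\cF$ of patterns. Two strings in $V$ are adjacent, or confusable, when the set of positions at which they differ lies in $\cF$. For the resulting graph $G$, they use fractional Shearer's lemma to prove
\begin{align}\label{eq:source}
|E(G)|\le \frac{|V|}{2}\min\{r(\cF)\log|V|,\ |\cF|\},
\end{align}
where $r(\cF)$ is the largest number of patterns containing one position. They also derive a bound on influences, and suggest that it may belong to a wider class of functional inequalities.

The bound \eqref{eq:source} is trivial once $\log|V|\ge|\cF|/r(\cF)$, and it does not identify the property of $\cF$ that keeps large graphs sparse. Linear codes suggest a candidate. If patterns are viewed as vectors in $\F^n$, the graph on a linear code $W$ is regular of degree $|\cF\cap W|$. This leads to the following question. \emph{Suppose that every linear code of density $\mu$ in $\F^n$ has degree at most $\mu^{\sigma}|\cF|$. Must every vertex set obey a bound of the same form?} Nonlinear sets can certainly be denser. When $\cF$ consists of all pairs of positions, the $n$ unit vectors form a clique, whereas a linear code with $O(n)$ words has degree $O(\log^2n)$.

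The functional form of the question asks when the addition of random noise on $\F^n$ is hypercontractive. This is known for independent bits~\cite{Bonami70,AG76} and for noise that is uniform on a Hamming sphere~\cite{Polyanskiy19}, among other special cases. On infinite groups, measures with this smoothing property are called $L^p$-improving, and Stein~\cite{Stein76} asked for a description of them in terms of their size. Riesz products were treated by Ritter~\cite{Ritter86}, and size conditions were studied in~\cite{GHR89}. Hare~\cite{Hare88} characterized these measures through the $\Lambda(p)$ constants of their large spectra, a condition that is itself a family of norm inequalities. We know of no earlier criterion for general noise on $\F^n$ that involves only the probabilities of subspaces.

Our main tool is the polynomial Freiman--Ruzsa (PFR) theorem of Gowers, Green, Manners, and Tao~\cite{GGMT25}. It has been used to find subspaces in sets of moderate doubling~\cite{CZ25} and to show that sums of spread sources mix~\cite{Extractors27}. Subspaces have also been found in pairs of sets of very different sizes with large additive energy~\cite[Theorem~7]{Energy26}. The additional difficulty in our question is that $\log(1/\mu)$ may be arbitrarily small compared with $n$, so no error that grows with $n$ or with $\log|V|$ is affordable.

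We answer the question affirmatively. The paper contains the following results.
\begin{itemize}[leftmargin=*]
\item We prove a dimension-free entropy inequality for any noise distribution that is not concentrated on affine subspaces (Theorem~\ref{thm:entropy}). It includes a strong data-processing inequality (Corollary~\ref{cor:sdpi}).
\item We show that affine subspaces determine the hypercontractivity exponent of every additive noise on $\F^n$ up to an absolute constant factor (Theorem~\ref{thm:hyper}). This gives a description of the kind Stein asked for, in the case of probability measures on the Cantor group (Corollary~\ref{cor:cantor}).
\item For $n\ge2$ and every nonempty $\cF$, we determine up to an absolute constant factor the largest $\theta$ such that $|E(G)|\le\frac12|\cF||V|(|V|/2^n)^{\theta}$ for all $V$ (Theorem~\ref{thm:graph}). We obtain a corresponding bound on influences (Corollary~\ref{cor:influence}).
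\end{itemize}

\section{Preliminaries}
\textit{Notation}: Logarithms have base $2$, and the random variables in entropy expressions take finitely many values. We write $D(\cdot\|\cdot)$ for relative entropy and $P_S$ for the law of $S$. Subspaces are linear unless they are called affine. For a subspace $W$, the coset of $X$ is denoted by $X\bmod W$. Norms of functions are taken with respect to the uniform probability measure.

\begin{definition}[Spread Noise]
Let $\sigma,b\ge0$. A probability measure $\nu$ on $\F^n$ is $(\sigma,b)$-spread if
\begin{align}\label{eq:spread}
\nu(A)\le 2^{\,b-\sigma\codim A}\qquad\text{for every affine subspace }A\subseteq\F^n.
\end{align}
\end{definition}

We think of a pair $(X,S)$ as a random edge with endpoints $X$ and $X+S$ and with pattern $S$.

\begin{definition}[Parameters of a Random Edge]
Let $X$ and $S$ be jointly distributed in a finite vector space over $\F$. The leakage and the mean entropy of $X$ relative to $S$ are
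\begin{align}
\ell(X):=\tfrac12\big[I(X;S)+I(X+S;S)\big],\qquad m(X):=\tfrac12\big[H(X)+H(X+S)\big].
\end{align}
With $X'$ a conditionally independent copy of $X$ given $S$, we also set
\begin{align}
h(X):=H(X\mid S),\qquad e(X):=H(X+X'\mid S)-h(X).
\end{align}
When the space is $\F^n$, the deficiency of $X$ is $k(X):=n-h(X)$.
\end{definition}

Since $H(X+S\mid S)=H(X\mid S)$, we have $m(X)=h(X)+\ell(X)$. Also, $0\le e(X)\le h(X)$. For a further random variable $R$, we write $\ell(X\mid R)$, $h(X\mid R)$, and so on, for the average over $r$ of the parameter computed under the conditional law given $R=r$.

The only external result used in the proof of Theorem~\ref{thm:entropy} is the following case of the entropic PFR theorem.

\begin{theorem}[{\cite[Theorem~1.8]{GGMT25}}]\label{thm:pfr}
Let $Z,Z'$ be independent and identically distributed in a finite vector space over $\F$. There is a subspace $W$ such that
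\begin{align}\label{eq:pfr}
2H(Z\bmod W)+\dim W-H(Z)\le 11\big[H(Z+Z')-H(Z)\big].
\end{align}
\end{theorem}

In the notation of~\cite{GGMT25}, this reads $2\,\mathrm{d}[Z;U_W]\le11\,\mathrm{d}[Z;Z]$, where $U_W$ is uniform on $W$.

\section{An Entropy Inequality for Spread Noise}
Our main inequality says that, for spread noise, the deficiency of a random edge must be paid for by leakage or by a change in the law of the pattern.

\begin{theorem}\label{thm:entropy}
There is an absolute constant $c\in(0,\frac12)$ with the following property. Let $n\ge1$, $0<\sigma\le2$, and $b\ge0$, and let $\nu$ be $(\sigma,b)$-spread on $\F^n$. Then all jointly distributed $X,S\in\F^n$ satisfy
\begin{align}\label{eq:main}
D(P_S\|\nu)+\ell(X)+b\ \ge\ c\,\sigma\,k(X).
\end{align}
\end{theorem}

From now on, $c$ denotes this constant. The proof uses an auxiliary statement that is suited to edges of small mean entropy.

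\begin{proposition}\label{prop:cover}
There is an absolute constant $C_0$ with the following property. For all jointly distributed $X,S$ in a finite vector space over $\F$, there is a random affine subspace $A$, jointly distributed with $S$ and containing $S$ almost surely, such that
\begin{align}
I(S;A)\le C_0\,\ell(X),\qquad \E\dim A\le C_0\,m(X).
\end{align}
\end{proposition}

Proposition~\ref{prop:cover} gives no useful subspace when $m(X)$ is close to $n$. In that range, one could repeatedly replace $X$ by its sum with a conditionally independent copy, or condition $X$ on that sum, as in polarization~\cite{Arikan09}. Each conditioning reveals information about $S$, however, and this loss can accumulate over a number of steps that grows with $n$.

We therefore study a minimizer of a ratio whose denominator rewards the deficiency of the \emph{sum} of two variables. At the minimizer, the accumulated change in the law of $S$ is controlled by this same deficiency. The fibring identity and the endgame of~\cite{GGMT25} then produce a variable close to a subspace, and Proposition~\ref{prop:cover} removes the remaining error. Appendix~\ref{app:ops} sets up the basic operations. Proposition~\ref{prop:cover} is proved in Appendix~\ref{app:cover}, and Theorem~\ref{thm:entropy} in Appendix~\ref{app:entropy}.

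\begin{corollary}\label{cor:sdpi}
Let $S\sim\nu$, where $\nu$ is $(\sigma,0)$-spread on $\F^n$ and $0<\sigma\le2$. Every $X$ independent of $S$ satisfies
\begin{align}
H(X+S)-H(X)\ge 2c\sigma\,\big(n-H(X)\big).
\end{align}
\end{corollary}
\begin{proof}
Here $D(P_S\|\nu)=0$, $k(X)=n-H(X)$, and $2\ell(X)=H(X+S)-H(X)$.
\end{proof}

\section{Applications to Hypercontractivity}
\subsection{Noise on $\F^n$}
For a probability measure $\nu$ on $\F^n$, let $T_\nu g(x)=\sum_s\nu(s)g(x+s)$. For $0<\theta<1$ and $b\ge0$, call $\nu$ \emph{$(\theta,b)$-hypercontractive} if
\begin{align}\label{eq:hyper}
\|T_\nu g\|_{2/(1-\theta)}\le 2^b\,\|g\|_{2/(1+\theta)}\qquad\text{for all }g:\F^n\to\mathbb{R}.
\end{align}

\begin{theorem}\label{thm:hyper}
Let $\nu$ be a probability measure on $\F^n$, and let $b\ge0$.
\begin{enumerate}[leftmargin=*]
\item If $\nu$ is $(\sigma,b)$-spread with $0<\sigma\le2$, then it is $(c\sigma,b)$-hypercontractive.
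\item If $\nu$ is $(\theta,b)$-hypercontractive with $0<\theta<1$, then it is $(\theta,b)$-spread.
\end{enumerate}
\end{theorem}

Part 2 comes from testing \eqref{eq:hyper} on indicators of subspaces. Part 1 shows that these test functions suffice, up to the factor $c$ in the exponent. The proof is in Appendix~\ref{app:hyper}.

\begin{remark}
The factor $c$ cannot be $1$. Suppose that the noise bits are independent and equal $1$ with probability $\delta<\frac12$. In an affine subspace of codimension $j$, some $j$ coordinates are determined by the others. Hence the noise is $(\log\frac1{1-\delta},0)$-spread. The largest $\theta$ for which it is $(\theta,0)$-hypercontractive is $\delta/(1-\delta)$~\cite{Bonami70}. Letting $\delta\to0$ shows that $c\le\ln2$.
\end{remark}

\subsection{The Cantor Group}
Let $\Omega=\F^{\mathbb{N}}$, with Haar probability measure $\lambda$. A measure $\nu$ on $\Omega$ is \emph{$L^p$-improving} if convolution with $\nu$ is bounded from $L^p(\lambda)$ to $L^q(\lambda)$ for some $1<p<q<\infty$. Since Theorem~\ref{thm:hyper} does not depend on $n$, it passes to $\Omega$.

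\begin{corollary}\label{cor:cantor}
A Borel probability measure $\nu$ on $\Omega$ is $L^p$-improving if and only if there are $C,\sigma>0$ such that $\nu(A)\le C\lambda(A)^\sigma$ for every coset $A$ of every open subgroup of $\Omega$.
\end{corollary}

This is also proved in Appendix~\ref{app:hyper}.

\section{The Extremal Graph Problem via Hypercontractivity}
Let $\cF$ be a nonempty family of nonempty subsets of $\{1,\dots,n\}$, regarded as a subset of $\F^n\setminus\{0\}$. For a nonempty $V\subseteq\F^n$, let $G$ be the graph on $V$ in which $x$ and $y$ are adjacent when $x+y\in\cF$. This is the graph of~\cite{JKCP26} in additive notation. Define
\begin{align}\label{eq:sigma}
\sigma(\cF):=\min_{W\subsetneq\F^n}\ \frac{1}{\codim W}\log\frac{|\cF|}{|\cF\cap W|},
\end{align}
where $W$ ranges over proper subspaces, and a term with $\cF\cap W=\emptyset$ is $+\infty$.

\begin{theorem}\label{thm:graph}
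Let $n\ge2$, let $\cF$, $V$, and $G$ be as above, and let $\mu=|V|/2^n$.
\begin{enumerate}[leftmargin=*]
\item The number of edges satisfies
\begin{align}\label{eq:edges}
|E(G)|\le\frac{|\cF||V|}{2}\,\mu^{c\,\sigma(\cF)/4}.
\end{align}
Some proper linear code $V$ has exactly $\frac12|\cF||V|\mu^{\sigma(\cF)}$ edges. Thus, the largest exponent that is valid in \eqref{eq:edges} for all $V$ lies between $c\,\sigma(\cF)/4$ and $\sigma(\cF)$.
\item If the uniform distribution on $\cF$ is $(\sigma,b)$-spread with $0<\sigma\le2$, then
\begin{align}\label{eq:edgesb}
|E(G)|\le 2^b\,\frac{|\cF||V|}{2}\,\mu^{c\sigma}.
\end{align}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:graph}.

\begin{example}
Let $0<\delta<1$ and $L\ge1$. Suppose that $|\cF|\ge2^{\delta n}$ and that $|\cF\cap A|\le L|A|^{\delta}$ for every affine subspace $A$. The uniform distribution on $\cF$ is then $(\delta,\log L)$-spread. By \eqref{eq:edgesb}, every vertex set of density $\mu$ has average degree at most $L\mu^{c\delta}|\cF|$.

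For comparison, subadditivity of entropy shows that $r(\cF)/|\cF|$ is bounded below in terms of $\delta$. Hence \eqref{eq:source} is nontrivial only when $|V|$ is bounded in terms of $\delta$, although it can be the better bound for such very small sets.
\end{example}

\subsection{Influences on the Binary Hypercube}
Following~\cite{JKCP26}, let $I_{\cF}(V)$ be the probability that exactly one of $X$ and $X+S$ lies in $V$, where $X$ and $S$ are independent and uniform on $\F^n$ and $\cF$, respectively.

\begin{corollary}\label{cor:influence}
For $n\ge2$, every nonempty $V\subseteq\F^n$ of density $\mu$ satisfies
\begin{align}
I_{\cF}(V)\ge2\mu\big(1-\mu^{c\,\sigma(\cF)/4}\big).
\end{align}
Some proper linear code has $I_{\cF}(V)=2\mu(1-\mu^{\sigma(\cF)})$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:graph} to the identity $I_{\cF}(V)=2\mu\big(1-\frac{2|E(G)|}{|\cF||V|}\big)$.
\end{proof}

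Two questions remain. First, we have made no attempt to optimize $c$, and its best value is unknown. Second, Theorem~\ref{thm:graph} compares the best exponents over all densities. We do not know whether a vertex set of density $\mu\le\frac12$ and average degree $\eta|\cF|$ always yields a proper linear code of density at most $\mu^{\Omega(1)}$ and degree at least $\eta^{O(1)}|\cF|$.

\appendices

\section{Sums, Fibers, and Reductions}\label{app:ops}
We repeatedly use the fact that
\begin{align}\label{eq:subadd}
I(S;Y,Y')\le I(S;Y)+I(S;Y')\quad\text{if $Y,Y'$ are conditionally independent given $S$.}
\end{align}
For a random vector $U$, let $\widetilde U:=(B,\,U+BS)$, where $B$ is a fair bit independent of everything else. Given $S$, the variable $\widetilde U$ is equivalent to $U$ together with an independent bit.

\begin{lemma}\label{lem:fiber}
Let $X,X'$ be conditionally independent given $S$, and let $U=X+X'$. Then $I(S;\widetilde U)=\ell(U)$, and
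\begin{align}
\ell(U)+\ell(X\mid\widetilde U)&\le\ell(X)+\ell(X'),\label{eq:fiberl}\\
h(U)+h(X\mid\widetilde U)&=h(X)+h(X').\label{eq:fiberh}
\end{align}
\end{lemma}
\begin{proof}
The first claim is the definition of $\ell(U)$. Given $B$, the pair $(X+aS,U+BS)$ is in bijection with $(X+aS,X'+(a+B)S)$. Hence
\begin{align}
I(S;\widetilde U)+\ell(X\mid\widetilde U)
=\frac12\sum_{a\in\F}I(S;X+aS,\widetilde U)
=\frac14\sum_{a,a'\in\F}I(S;X+aS,X'+a'S),
\end{align}
and \eqref{eq:fiberl} follows from \eqref{eq:subadd}. Both sides of \eqref{eq:fiberh} equal $H(X,X'\mid S)$.
\end{proof}

A \emph{reduction} of $S$ is a triple $(X',R,W)$, where $X'$ and $R$ are jointly distributed with $S$, and $W$ is a subspace determined by $R$. Its parameters are
\begin{align}
t:=I(S;R),\qquad w:=\E\dim W,\qquad \ell',\qquad m'.
\end{align}
Here $\ell'$ and $m'$ are the leakage and mean entropy of $X'\bmod W$ relative to $S\bmod W$, computed given $R=r$ and then averaged over $r$.

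Reductions can be composed. Suppose that, for each value $r$, we have a second reduction of $S\bmod W$ in the quotient space, under the conditional law given $R=r$. Generate its variables from their conditional law given $(R,S\bmod W)$, append its side variable to $R$, lift its vector, and take the preimage of its subspace. The result is a reduction of $S$. By the chain rule, its parameters $t$ and $w$ are the original ones plus the averages of the new ones. Its parameters $\ell'$ and $m'$ are the averages of the new ones. A random affine subspace containing $S\bmod W$ lifts in the same way. All the bounds below are linear in the parameters of the edge, so they are preserved by this averaging.

\begin{lemma}\label{lem:pfr}
For every $(X,S)$ there is a reduction with
\begin{align}
t\le2\ell(X),\qquad \ell'\le2\ell(X),\qquad m'\le11e(X),\qquad w\le h(X)+2\ell(X)+33e(X).
\end{align}
\end{lemma}
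\begin{proof}
Write $\ell,h,e$ for the parameters of $X$, and let $Y=X+S$. For each $s$, let $W_s$ be given by Theorem~\ref{thm:pfr} for the law of $X$ given $S=s$. Put $a=H(X\bmod W_S\mid S)$ and $\omega=\E\dim W_S$. Averaging \eqref{eq:pfr} gives
\begin{align}\label{eq:avgpfr}
2a+\omega-h\le11e.
\end{align}
Since $h\le a+\omega$, it follows that $a\le11e$. Also, $H(Y\bmod W_S\mid S)=a$.

Given $(X,S)$, draw $S'$ from $P_{S|X}(\cdot\mid X)$ and, independently, $S''$ from $P_{S|Y}(\cdot\mid Y)$. Then $(X,S')$ has the law of $(X,S)$, and $(Y,S'')$ has the law of $(Y,S)$. We use the reduction $(X,R,W)$ with
\begin{align}
R=(S',S''),\qquad W=W_{S'}+W_{S''}.
\end{align}
We have $H(X\bmod W\mid R)\le H(X\bmod W_{S'}\mid S')=a$, and likewise for $Y$. Thus, $m'\le11e$.

Next,
\begin{align}
I(S;R)+I(X;S\mid R)=I(S;X)+I(S;S''\mid X)\le I(S;X)+I(Y;S'')=2\ell,
\end{align}
where the first equality holds because $S'$ is independent of $(S,S'')$ given $X$. The same bound holds with $Y$ in place of $X$. Passing to cosets of $W$ cannot increase mutual information, so $t+\ell'\le2\ell$.

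Finally, the cosets of $X$ modulo $W_S$ and $W_{S'}$ determine its coset modulo their intersection. Since $I(X;S'\mid S)\le I(X;S')=I(X;S)$, we get
\begin{align}
h-I(X;S)\le H(X\mid S,S')\le2a+\E\dim(W_S\cap W_{S'}).
\end{align}
The analogous inequality holds for $Y$ and $S''$. Therefore,
\begin{align}
w&\le\E\dim(W_S+W_{S'}+W_{S''})\nonumber\\
&\le3\omega-\E\dim(W_S\cap W_{S'})-\E\dim(W_S\cap W_{S''})\nonumber\\
&\le3\omega-2h+4a+2\ell\ \le\ h+2\ell+33e,
\end{align}
where the last step uses \eqref{eq:avgpfr}.
\end{proof}

\section{Proof of Proposition~\ref{prop:cover}}\label{app:cover}
We alternate two reductions. The first shrinks the mean entropy by any desired factor, while multiplying the leakage by at most $4$. The second shrinks the leakage by a factor of $8$.

\begin{lemma}\label{lem:entropy}
For every $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$ such that every $(X,S)$ has a reduction with
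\begin{align}
t\le C_\varepsilon\ell(X),\qquad w\le7m(X),\qquad \ell'\le4\ell(X),\qquad m'\le\varepsilon\,m(X).
\end{align}
\end{lemma}
\begin{proof}
Let $\ell_0=\ell(X)$ and $h_0=h(X)$. If $h_0=0$, then $e(X)=0$, and Lemma~\ref{lem:pfr} suffices. Otherwise, we update a pair $(X,R)$, starting with $R$ constant. Write $\ell,h,e$ for the current parameters given $R$, and set
\begin{align}
\Psi=\ell/\ell_0+\sqrt{h/h_0}.
\end{align}
If $\ell_0=0$, the first term is omitted, since every later leakage will also be zero. The value of $\Psi$ will never increase, so $\ell\le2\ell_0$ and $h\le4h_0$ throughout.

Let $U$ be the sum of $X$ and a conditionally independent copy of $X$ given $(S,R)$. Consider the two updates $(U,R)$ and $(X,(R,\widetilde U))$. By Lemma~\ref{lem:fiber}, applied given $R$, their leakages sum to at most $2\ell$, and their values of $h$ are $h+e$ and $h-e$. Each increases $I(S;R)$ by at most $2\ell\le4\ell_0$. Since
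\begin{align}
\tfrac12\big(\sqrt{1+x}+\sqrt{1-x}\big)\le1-x^2/8,\qquad 0\le x\le1,
\end{align}
one of the updates lowers $\Psi$ by at least $(e/h_0)^2/64$. We make this update as long as $e>\varepsilon h_0/11$. The process stops after $O(\varepsilon^{-2})$ steps.

Now apply Lemma~\ref{lem:pfr} for each value of $R$. This gives $t=O(\varepsilon^{-2})\ell_0$, $\ell'\le4\ell_0$, $m'\le\varepsilon h_0$, and $w\le7h_0+4\ell_0$. The lemma follows because the original mean entropy is $h_0+\ell_0$.
\end{proof}

\begin{lemma}\label{lem:leak}
There is an absolute constant $C_1\ge1$ such that every $(X,S)$ has a reduction with
\begin{align}
t\le3\ell(X),\qquad w=0,\qquad \ell'\le\ell(X)/8,\qquad m'\le C_1m(X).
\end{align}
\end{lemma}
\begin{proof}
Write $\ell=\ell(X)$, $m=m(X)$, and $Y=X+S$. We may assume that $\ell>0$. Put
\begin{align}
\delta=2^{-26},\qquad j_0=\lceil m/(\delta\ell)\rceil,\qquad T=2^{25}j_0,\qquad q=T/2.
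\end{align}
Since $m\ge\ell$, we have $2m\le\delta T\ell$ and $T\ell\le2^{52}m$.

We first construct a closed walk, as in the entropy proof of Sidorenko's inequality for even cycles (see~\cite{KR11}). Let $Z=(Z_0,\dots,Z_q)$ be a Markov chain whose consecutive pairs have alternately the laws of $(X,Y)$ and $(Y,X)$. Let $Z'$ be a conditionally independent copy of $Z$ given $(Z_0,Z_q)$. Then
\begin{align}
H(Z,Z')&\ge2\Big[qH(X,Y)-\sum_{i=1}^{q-1}H(Z_i)\Big]-H(Z_0)-H(Z_q)\nonumber\\
&=T\big[H(X,Y)-m\big]=T\big[H(S)-\ell\big],\label{eq:cycle}
\end{align}
where we used $H(X,Y)=H(S)+m-\ell$.

The $T$ increments of $Z$ and $Z'$ each have the law of $S$, and they sum to zero. Together with $Z_0$, whose entropy is at most $2m$, they determine $(Z,Z')$. Permuting them uniformly at random does not decrease their joint entropy. We obtain exchangeable $S_1,\dots,S_T$, each with the law of $S$, such that $\sum_iS_i=0$ and
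\begin{align}\label{eq:tc}
\tau:=TH(S)-H(S_1,\dots,S_T)\le T\ell+2m\le(1+\delta)T\ell\le2^{53}m.
\end{align}
Identify $S$ with $S_T$, and set
\begin{align}
v_j=I(S_T;S_1,\dots,S_{T-1-j}),\qquad 0\le j\le T-1.
\end{align}
This sequence is nonincreasing, and $v_{T-1}=0$. Exchangeability and the chain rule give $\sum_jv_j=\tau$.

For $i,j\ge0$ with $i+j\le T-1$, split $S_1,\dots,S_{T-1}$ into three blocks of sizes $i$, $j$, and $T-1-i-j$. Let $X'$ be the sum of the first block, and let $R$ be the third block. Given $R$, the vector $X'+S$ is a function of the second block. Hence the reduction $(X',R,\{0\})$ has
\begin{align}\label{eq:blocks}
t=v_{i+j},\qquad \ell'\le\tfrac12(v_i+v_j)-v_{i+j},\qquad m'\le\tau.
\end{align}
For the last bound, each of $X'$ and $X'+S$ is both the sum of a subset of the increments and the sum of its complement. Its entropy is at most the mutual information between these two collections, which is at most $\tau$.

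\emph{Case 1: $v_i+v_{T-1-i}\le2(1-\delta)\ell$ for some $i$.} Take $j=T-1-i$, so that $R$ is empty. We obtain a new edge with the same pattern $S$, leakage at most $(1-\delta)\ell$, and mean entropy at most $2^{53}m$.

\emph{Case 2: there is no such $i$.} Then $\sum_{i=j_0}^{T-1-j_0}v_i\ge(T-2j_0)(1-\delta)\ell$. By \eqref{eq:tc},
\begin{align}
j_0v_{j_0}\le\sum_{i<j_0}v_i\le(1+\delta)T\ell-(T-2j_0)(1-\delta)\ell\le2\delta T\ell+2j_0\ell=3j_0\ell.
\end{align}
Consequently, one of the $24$ indices $j=j_0,2j_0,\dots,2^{23}j_0$ has $v_j-v_{2j}\le\ell/8$. Taking $i=j$ in \eqref{eq:blocks} gives $t\le3\ell$, $\ell'\le\ell/8$, and $m'\le2^{53}m$.

In Case 2 we are done. In Case 1 we repeat the argument with the new edge. After at most $\lceil\delta^{-1}\ln8\rceil$ repetitions, either Case 2 has occurred or the leakage has fallen by a factor of $8$.
\end{proof}

Composing Lemma~\ref{lem:leak} with Lemma~\ref{lem:entropy} for $\varepsilon=1/(2C_1)$ gives, for an absolute constant $C_2$, a reduction with
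\begin{align}
t\le C_2\ell(X),\qquad w\le C_2m(X),\qquad \ell'\le\ell(X)/2,\qquad m'\le m(X)/2.
\end{align}
After $j$ such rounds, we have $t\le2C_2\ell(X)$, $w\le2C_2m(X)$, and $m'\le2^{-j}m(X)$. The affine subspace $A=S+W$ contains $S$, has expected dimension $w$, and satisfies
\begin{align}
I(S;A)\le I(S;R)+H(S\bmod W\mid R)\le t+2m'.
\end{align}
The possible laws of $(S,A)$ form a compact set, because the space has finitely many affine subspaces. A subsequential limit as $j\to\infty$ proves the proposition with $C_0=2C_2$.\qed

\section{Proof of Theorem~\ref{thm:entropy}}\label{app:entropy}
We need the following case of the entropic Balog--Szemer\'edi--Gowers lemma~\cite{Tao10}, \cite[Lemma~A.2]{GGMT25}, and include its short proof.

\begin{lemma}\label{lem:bsg}
Suppose that $T_1+T_2+T_3=0$ in a vector space over $\F$. Let $T_1'$ be a conditionally independent copy of $T_1$ given $T_2$. Then
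\begin{align}
H(T_1+T_1'\mid T_2)-H(T_1\mid T_2)\le I(T_1;T_2)+I(T_1;T_3)+I(T_2;T_3).
\end{align}
\end{lemma}
\begin{proof}
Let $T_3'=T_1'+T_2$, and let $J$ be the common joint entropy of any two of $T_1,T_2,T_3$. Each of the pairs $(T_1,T_1')$ and $(T_3,T_3')$ determines $T_1+T_1'$. Together they determine $(T_1,T_1',T_2)$, whose entropy is $2J-H(T_2)$. Submodularity gives
\begin{align}
H(T_1+T_1')+2J-H(T_2)\le2H(T_1)+2H(T_3).
\end{align}
Since $H(T_1\mid T_2)=J-H(T_2)$, the left side of the claimed inequality is at most $2\sum_iH(T_i)-3J$. This equals its right side.
\end{proof}

\emph{Step 1: The minimizer.} We may assume that $b>0$, since the case $b=0$ follows by taking a limit. We may also assume that $S$ takes values in the support of $\nu$. Fix
\begin{align}\label{eq:beta}
\beta=\frac{1}{72(33+11C_0)}.
\end{align}
A \emph{state} is a law of $(S,X_1,X_2)$ in which $S$ lies in the support of $\nu$, and $X_1,X_2\in\F^n$ are conditionally independent given $S$. For a state, define
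\begin{align}
\Delta&=D(P_S\|\nu)+b,\\
N&=\ell(X_1)+\ell(X_2)+\beta\Delta,\\
M&=k(X_1)+k(X_2)+k(X_1+X_2).
\end{align}
States form a compact set, $M$ and $N$ are continuous on it, and $N\ge\beta b>0$. Thus $M/N$ attains its maximum, which is positive because $X_1=X_2=0$ is allowed. Call this maximum $1/\rho$. Then
\begin{align}
\Phi:=N-\rho M\ge0\quad\text{for every state,}
\end{align}
and $\Phi=0$ for some state.

It suffices to prove that $\rho\ge c\sigma$. Indeed, taking $X_1,X_2$ to be conditionally independent copies of $X$ gives $2\ell(X)+\beta\Delta\ge2\rho k(X)$, which then implies \eqref{eq:main}.

\emph{Step 2: One sum and its fibers.} Let $Z_1,\dots,Z_4$ be conditionally independent given $S$. Suppose that the states $(S,Z_1,Z_2)$ and $(S,Z_3,Z_4)$ have the same value $\Phi_0$ of $\Phi$. Put
\begin{gather}
U_1=Z_1+Z_3,\qquad U_2=Z_2+Z_4,\qquad \Sigma=U_1+U_2,\qquad R=(\widetilde U_1,\widetilde U_2),\nonumber\\
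L=\ell(U_1)+\ell(U_2),\qquad \Gamma=I(Z_1+Z_2;U_1\mid\Sigma,S).
\end{gather}
Use the subscript $+$ for the state $(S,U_1,U_2)$. The conditional laws of $(S,Z_1,Z_2)$ given $R=r$ are also states. Use the subscript $-$ for averages over these.

By \eqref{eq:subadd} and Lemma~\ref{lem:fiber}, $I(S;R)\le L$. Hence $\Delta_+=\Delta$ and $\Delta_-=\Delta+I(S;R)\le\Delta+L$. Given $S$, the variable $\widetilde U_2$ is independent of $(Z_1,\widetilde U_1)$. It follows that $\ell(Z_1\mid R)\le\ell(Z_1\mid\widetilde U_1)$ and $h(Z_1\mid R)=h(Z_1\mid\widetilde U_1)$, and similarly for $Z_2$. Thus, \eqref{eq:fiberl} gives
\begin{align}\label{eq:N}
N_++N_-\le\sum_{i=1}^4\ell(Z_i)+2\beta\Delta+\beta L.
\end{align}
Given $S$, knowing $R$ amounts to knowing $(U_1,\Sigma)$ and two independent bits. Therefore,
\begin{align}
h(\Sigma)+h(Z_1+Z_2\mid R)&=H(\Sigma\mid S)+H(Z_1+Z_2\mid\Sigma,S)-\Gamma\nonumber\\
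&=h(Z_1+Z_2)+h(Z_3+Z_4)-\Gamma.\label{eq:fibring}
\end{align}
This is the fibring identity of~\cite{GGMT25}. Together with \eqref{eq:fiberh}, it gives
\begin{align}\label{eq:M}
M_++M_-=\sum_{i=1}^4k(Z_i)+k(Z_1+Z_2)+k(Z_3+Z_4)+\Gamma.
\end{align}
Combining \eqref{eq:N} and \eqref{eq:M}, we obtain
\begin{align}\label{eq:step}
\Phi_++\Phi_-\le2\Phi_0+\beta L-\rho\Gamma.
\end{align}
Since $\Phi_-\ge0$, $\Gamma\ge0$, and $\Phi_+=L+\beta\Delta-\rho M_+$, it follows that
\begin{align}\label{eq:sumstate}
(1-\beta)L+\beta\Delta\le2\Phi_0+\rho M_+.
\end{align}

Now take any state $(S,X_1,X_2)$. Let $X_3$ and $X_4$ be copies of $X_1$ and $X_2$, respectively, with all four conditionally independent given $S$. We will use the two arrangements
\begin{align}
\text{(a)}\quad (Z_1,\dots,Z_4)=(X_1,X_2,X_4,X_3),\qquad
\text{(b)}\quad (Z_1,\dots,Z_4)=(X_1,X_2,X_3,X_4).
\end{align}
Both have the same $\Sigma$. Adding an independent variable cannot decrease entropy, so $k(\Sigma)\le k(X_1+X_2)$. In (a), we therefore have $L=2\ell(X_1+X_2)$ and $M_+\le3k(X_1+X_2)$. As $\beta\le\frac12$, \eqref{eq:sumstate} shows that \emph{every} state satisfies
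\begin{align}\label{eq:everystate}
\ell(X_1+X_2)\le2\Phi+3\rho\,k(X_1+X_2).
\end{align}

\emph{Step 3: Bounds at the minimizer.} From now on, let $(S,X_1,X_2)$ have $\Phi=0$, and put $\kappa=k(X_1+X_2)$. The values of $\Phi$ at the states $(S,X_1,X_3)$ and $(S,X_2,X_4)$ are nonnegative, and their sum is
\begin{align}
\rho\big[2\kappa-k(X_1+X_3)-k(X_2+X_4)\big].
\end{align}
Hence $M_+\le3\kappa$ in arrangement (b), as it is in (a). By \eqref{eq:step} and \eqref{eq:sumstate} with $\Phi_0=0$, both arrangements satisfy
\begin{align}\label{eq:bounds}
L\le6\rho\kappa,\qquad \Delta\le\frac{3\rho\kappa}{\beta},\qquad \Gamma\le6\beta\kappa,\qquad \Phi_-\le6\beta\rho\kappa.
\end{align}
In particular, $\kappa>0$, because $\Delta\ge b>0$.

\emph{Step 4: A variable close to a subspace.} Let $R$ be the variable from arrangement (a), and set
\begin{align}
T_1=X_1+X_2,\qquad T_2=X_1+X_4,\qquad T_3=X_2+X_4.
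\end{align}
These three variables sum to zero. The quantity $I(T_1;T_2\mid\Sigma,S)$ is $\Gamma$ in arrangement (a). Since $T_3=\Sigma+X_1+X_3$, the quantity $I(T_1;T_3\mid\Sigma,S)$ is $\Gamma$ in arrangement (b). Interchanging $X_2$ and $X_4$ shows that $I(T_2;T_3\mid\Sigma,S)$ has the latter value too.

Conditioning $T_1$ on $(S,R)$ is the same as conditioning it on $(S,\Sigma,T_2)$. Lemma~\ref{lem:bsg}, applied for each value of $(S,\Sigma)$, and \eqref{eq:bounds} therefore give
\begin{align}\label{eq:estar}
e(T_1\mid R)\le18\beta\kappa.
\end{align}
By \eqref{eq:fibring}, $k(T_1\mid R)=2\kappa-k(\Sigma)+\Gamma$, so
\begin{align}\label{eq:kstar}
\kappa\le k(T_1\mid R)\le5\kappa.
\end{align}
Applying \eqref{eq:everystate} to the conditional states given $R=r$, and averaging, yields
\begin{align}\label{eq:lstar}
\ell(T_1\mid R)\le2\Phi_-+15\rho\kappa\le21\rho\kappa.
\end{align}

\emph{Step 5: Using spreadness.} For each value of $R$, apply Lemma~\ref{lem:pfr} to $(T_1,S)$. Then apply Proposition~\ref{prop:cover} in the resulting quotients, and lift as in Appendix~\ref{app:ops}. We obtain a random affine subspace $A\subseteq\F^n$ containing $S$, with
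\begin{align}
I(S;A)&\le I(S;R)+(2+2C_0)\,\ell(T_1\mid R)\le(48+42C_0)\rho\kappa,\label{eq:IA}\\
\E\codim A&\ge k(T_1\mid R)-2\ell(T_1\mid R)-(33+11C_0)\,e(T_1\mid R)\ge\big(\tfrac34-42\rho\big)\kappa.\label{eq:codimA}
\end{align}
Here we used \eqref{eq:beta} and \eqref{eq:bounds}--\eqref{eq:lstar}.

If $\rho>1/168$, then $\rho\ge\sigma/336$, and we are done. Otherwise, \eqref{eq:codimA} gives $\E\codim A\ge\kappa/2$. The conditional law of $S$ given $A$ is supported on $A$, so its relative entropy from $\nu$ is at least $\log(1/\nu(A))$. By \eqref{eq:spread}, \eqref{eq:bounds}, and \eqref{eq:IA},
\begin{align}
\frac{\sigma\kappa}{2}\le b+\E\log\frac1{\nu(A)}\le b+D(P_S\|\nu)+I(S;A)\le\Big(\frac3\beta+48+42C_0\Big)\rho\kappa.
\end{align}
Dividing by $\kappa>0$ gives $\rho\ge c\sigma$ for an absolute constant $c\in(0,\frac12)$.\qed

\section{Proofs of Theorem~\ref{thm:hyper} and Corollary~\ref{cor:cantor}}\label{app:hyper}
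\emph{Proof of Part 1).} We use the standard duality between entropy inequalities and norm inequalities~\cite{AG76,CC09}. Let $\theta=c\sigma$ and $p=2/(1+\theta)$. The exponent conjugate to $p$ is $2/(1-\theta)$. It therefore suffices to show, for nonnegative $f$ and $g$, that
\begin{align}\label{eq:bilinear}
Z:=2^{-n}\sum_{x,s}\nu(s)f(x)g(x+s)\le2^b\|f\|_p\|g\|_p.
\end{align}
Assume that $Z>0$, and let $(X,S)$ have the law $2^{-n}\nu(s)f(x)g(x+s)/Z$. Its relative entropy from the product of the uniform measure and $\nu$ is $D(P_S\|\nu)+k(X)$. Thus,
\begin{align}\label{eq:logZ}
\log Z=\E\log f(X)+\E\log g(X+S)-D(P_S\|\nu)-k(X).
\end{align}
Jensen's inequality gives $\E\log f(X)\le\log\|f\|_p+(n-H(X))/p$, and similarly for $g(X+S)$. The first two terms of \eqref{eq:logZ} are therefore at most
\begin{align}
\log(\|f\|_p\|g\|_p)+(1+\theta)(n-m(X)).
\end{align}
On the other hand, $k(X)=n-m(X)+\ell(X)$, so Theorem~\ref{thm:entropy} gives
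\begin{align}
D(P_S\|\nu)+k(X)\ge n-m(X)+\theta k(X)-b\ge(1+\theta)(n-m(X))-b.
\end{align}
Substituting these bounds in \eqref{eq:logZ} proves \eqref{eq:bilinear}.

\emph{Proof of Part 2).} Let $A$ be a coset of a subspace $W$ of density $\mu$, and let $g$ be the indicator of $W$. Then $T_\nu g$ equals $\nu(A)$ on $A$. Hence \eqref{eq:hyper} gives $\nu(A)\mu^{(1-\theta)/2}\le2^b\mu^{(1+\theta)/2}$, that is, $\nu(A)\le2^b\mu^\theta$.\qed

\emph{Proof of Corollary~\ref{cor:cantor}.} Suppose that the condition on cosets holds. We may take $C\ge1$ and $\sigma\le1$. For every $n$, the marginal of $\nu$ on the first $n$ coordinates is $(\sigma,\log C)$-spread. Theorem~\ref{thm:hyper} then gives
\begin{align}
\|\nu*g\|_{2/(1-c\sigma)}\le C\|g\|_{2/(1+c\sigma)}
\end{align}
for every $g$ that depends on finitely many coordinates. Such functions are dense in $L^{2/(1+c\sigma)}(\lambda)$, so $\nu$ is $L^p$-improving.

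Conversely, suppose that convolution with $\nu$ has norm $C$ from $L^p$ to $L^q$, where $p<q$. Testing on the indicator of an open subgroup, as in Part 2, gives $\nu(A)\le C\lambda(A)^{1/p-1/q}$ for each of its cosets $A$.\qed

\section{Proof of Theorem~\ref{thm:graph}}\label{app:graph}
Let $\nu$ be uniform on $\cF$, and put $\eta=2|E(G)|/(|\cF||V|)$. Then $\mu\eta=\langle\mathbf{1}_V,T_\nu\mathbf{1}_V\rangle$, with the inner product normalized by $2^{-n}$.

\emph{Proof of Part 2).} Taking $f=g=\mathbf{1}_V$ in \eqref{eq:bilinear} gives $\mu\eta\le2^b\mu^{1+c\sigma}$, which is \eqref{eq:edgesb}.

\emph{Proof of Part 1).} Write $\sigma=\sigma(\cF)$ and $K=\log(1/\mu)$. Since $n\ge2$, a uniformly random hyperplane contains a given nonzero vector with probability at least $1/3$. Hence $\sigma\le\log3<2$. A subspace $W$ attaining the minimum in \eqref{eq:sigma} induces a regular graph of degree $|\cF\cap W|=|\cF|(|W|/2^n)^\sigma$. This proves the assertion about linear codes.

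It remains to prove \eqref{eq:edges}, for which we may assume that $\sigma>0$. An affine subspace of codimension $j\ge1$ lies in a subspace of codimension $j-1$. Thus $\nu$ is $(\sigma,\sigma)$-spread, and Part 2 gives $\eta\le2^{\sigma-c\sigma K}$. If $K\ge2/c$, this is at most $2^{-c\sigma K/2}$, as required.

Suppose instead that $K<2/c$. The eigenvalues of $T_\nu$ on the nonconstant characters are the numbers $2\nu(W)-1$, where $W$ is a hyperplane. They are at most $2^{1-\sigma}-1$. By convexity on $[0,2]$, this is at most $1-\frac34\sigma$. Parseval's identity now gives
\begin{align}
\eta\le\mu+(1-\mu)\big(1-\tfrac34\sigma\big)\le\exp\big(-\tfrac34\sigma(1-\mu)\big).
\end{align}
Concavity of $K\mapsto1-2^{-K}$ on $[0,2/c]$ gives $1-\mu\ge cK/4$. Hence
\begin{align}
\eta\le\exp\big(-\tfrac{3}{16}c\sigma K\big)\le2^{-c\sigma K/4},
\end{align}
which proves \eqref{eq:edges}.\qed

\end{document}
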